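# Quotient-Affine Geometry of Correlation Matrices: Uniqueness Radius, Multiple Logarithms, and Computational Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from correlation matrices with the quotient-affine metric requires its distance, Riemannian logarithm and Fréchet mean. All three rest on a minimization over diagonal scalings, and it has been open whether that problem has a unique solution. We show that uniqueness fails in every dimension $n\ge3$, already for pairs at distance below $3.73$. It holds for every pair at distance at most $3.39$, whatever the dimension and conditioning. The sectional curvature is at most one, so Fréchet means are unique for data in a ball of radius less than $\pi/2$. Computational complexity also changes at constant distance. A distance promised to be at most $2$ can be computed in time polynomial in the input length and the number of bits of accuracy. Under the promise that it is at most $7$, inverse-polynomial accuracy is NP-hard. Without a promise, approximation within any constant factor is NP-hard.

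## 1 Introduction

Many learning problems take correlation matrices as data. Functional brain networks are a standard example (You & Park, 2022; Severino et al., 2026). For covariance matrices, averaging and regression are commonly based on the affine-invariant metric (Pennec et al., 2006). David & Gu (2019) transferred that metric to correlation matrices by taking the quotient by changes of units. Up to a constant factor, the result is the Gaussian Fisher information for correlations when the variances are nuisance parameters.

Write $\mathbb S^n_{++}$ for the positive definite cone and $\mathrm{Cor}_n$ for its elements with unit diagonal. The affine-invariant metric and its distance are
$$
\|H\|_P^2=\operatorname{tr}(P^{-1}HP^{-1}H),\qquad d_{\rm AI}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F .
$$
Positive diagonal matrices act isometrically by $Q\mapsto DQD$, and each orbit contains one correlation matrix. The *quotient-affine distance* is
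$$
d_{\rm QA}(P,Q)=\min_{D\succ0\text{ diagonal}}d_{\rm AI}(P,DQD).\tag{1}
$$
Each minimizer gives a shortest geodesic in $\mathrm{Cor}_n$, whose initial velocity is a Riemannian logarithm. Thanwerdas & Pennec (2022) noted that uniqueness of the logarithm and of the mean was not guaranteed. Kuketayev (2026) still records uniqueness in (1) as unknown. We address the following question.

> Do two correlation matrices always have a unique optimal relative scaling, and can an optimal scaling be found efficiently?

Both answers depend on the distance between the matrices. Let $\theta=1.19967\ldots$ solve $\theta\tanh\theta=1$, and put
$$
r_0=2\sqrt2\,\theta=3.393\ldots,\qquad r_1=2\sqrt2\operatorname{arccosh}2=3.724\ldots\tag{2}
$$

At short range, the geometry is controlled by one algebraic fact. In any coordinates, an infinitesimal scaling has real eigenvalues, so its skew part is no larger than its symmetric part. This gives bounds that depend on neither dimension nor conditioning.

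At longer range, conjugates of the diagonal group can imitate any commutative matrix algebra whose triple products vanish. Such algebras encode hard combinatorial problems.

**Contributions.**

1. *Uniqueness radius.* Logarithms are unique below distance $r_0$. For every $n\ge3$, they fail to be unique at some distance below any prescribed $r>r_1$. This locates the injectivity radius within ten percent in all such dimensions.
2. *Curvature and means.* Sectional curvatures lie in $[-1/2,1]$, which gives a universal radius of uniqueness for Fréchet means.
3. *Computation at short range.* A convex program followed by preconditioned gradient descent solves (1) whenever $d_{\rm QA}\le2$.
4. *Hardness.* Computing the distance or a two-point mean is NP-hard even when $d_{\rm QA}\le7$. In general, the distance admits no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$.

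**Scope.** All constants refer to the normalization above. Complexity statements concern worst-case rational inputs in the Turing model. We often represent a correlation matrix by another point of its orbit.

**Organization.** Section 2 reviews earlier work. Section 3 computes the second variation of (1), and Section 4 treats uniqueness. Sections 5 and 6 give the algorithm and the hardness results. The appendices contain the proofs.

## 2 Related Work

**The quotient-affine metric.** David & Gu (2019) introduced the metric and numerical methods for it. Thanwerdas & Pennec (2021) derived its metric tensor, exponential map and curvature formula. You & Park (2022) used it for learning on brain networks, and Kuketayev (2026) related it to Jennrich's test for correlation matrices. To our knowledge, the only earlier statement about an upper curvature bound is the report of Thanwerdas & Pennec (2022) that the curvature is unbounded above. Theorem 4.1(A) contradicts that statement, and Appendix B gives its short proof in full.

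**Other correlation geometries.** The missing uniqueness guarantee motivated flat and nonpositively curved alternatives (Thanwerdas & Pennec, 2022; Thanwerdas, 2024). Those constructions change the metric. Our results concern the original one.

**Submersions and compressions.** We use the submersion theory of O'Neill (1966; 1967), Klingenberg's lemma (do Carmo, 1992), and the center-of-mass theorem of Afsari (2011). Bhatia (2007) covers the geometry of the positive cone. Our reductions use the contraction of $d_{\rm AI}$ under $P\mapsto E^\top PE$, in the form stated by Li (2026, Theorem 5.2(A)).

**Degenerations and hardness.** Limits of diagonalizable matrix algebras are studied in border-rank theory (Landsberg & Michałek, 2017). We borrow the standard device of letting interpolation nodes collide. The additional step here is to control every diagonal scaling, including those outside the simulated algebra. Logarithmic spectral penalties are familiar surrogates for rank (Fazel et al., 2003). Our source problems come from Arora et al. (1997) and Motzkin & Straus (1965), the latter used as in hardness proofs for tensor problems (Hillar & Lim, 2013). One step compares sums of squared logarithms through characteristic polynomials, an idea related to Borisov et al. (2017).

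## 3 The Scaling Problem and Its Second Variation

For an invertible matrix $M$ with singular values $\sigma_i$, define
$$
\Lambda(M)=\Big(\sum_i\log^2\sigma_i\Big)^{1/2}.
$$
Factor $P=(A^\top A)^{-1}$ and $Q=BB^\top$. For $z\in\mathbb R^n$, set
$$
D_z=e^{\operatorname{diag}z},\qquad f(z)=\Lambda(AD_zB)^2=\tfrac14d_{\rm AI}(P,D_zQD_z)^2 .\tag{3}
$$
Every pair of invertible matrices $A,B$ thus defines an instance of (1). The function $f$ is analytic and has compact sublevel sets.

**Proposition 3.1 (Scalings and geodesics).** Critical points $z$ of $f$ correspond bijectively to geodesics $[0,1]\to\mathrm{Cor}_n$ from the class of $P$ to that of $Q$. The geodesic of $z$ has length $2\sqrt{f(z)}$. If its endpoints are conjugate along it, then $\nabla^2f(z)$ is singular.

Let $X=\operatorname{diag}(x_i)$ and $t_{ij}=x_i-x_j$. For a matrix $W=S+K$, with $S$ symmetric and $K$ skew, define
$$
\mathcal H_X(W)=\sum_{i,j}\big(t_{ij}\coth t_{ij}\;S_{ij}^2-t_{ij}\tanh t_{ij}\;K_{ij}^2\big),\tag{4}
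$$
where $t\coth t=1$ at $t=0$.

**Theorem 3.2 (Second variation).**

(A) *Expansion.* For every diagonal $X$ and every real $W$,
$$
\boxed{\Lambda(e^Xe^{sW}e^X)^2=4\|X\|_F^2+4s\operatorname{tr}(XW)+s^2\mathcal H_X(W)+O(s^3).}\tag{5}
$$

(B) *Gradient.* With $M=AD_zB$,
$$
\nabla f(z)\cdot v=\operatorname{tr}\big(\log(M^\top M)\,B^{-1}\operatorname{diag}(v)B\big).\tag{6}
$$

(C) *Hessian.* The entrywise product $\Gamma=Q\circ Q^{-1}$ is positive definite. If $t=\sqrt{f(z)/2}<\theta$, then
$$
(1-t\tanh t)e^{-2t}\,\Gamma\preceq\nabla^2f(z)\preceq2t\coth t\;e^{2t}\,\Gamma .\tag{7}
$$

These are local statements. They do not yet exclude two separate wells of equal depth.

## 4 Uniqueness of Logarithms and Means

A *Fréchet mean* of a probability measure $\nu$ on $\mathrm{Cor}_n$ is a minimizer of $C\mapsto\int d_{\rm QA}(C,C')^2\,d\nu(C')$.

**Theorem 4.1 (Universal uniqueness radius).** The following hold for every $n$.

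(A) *Curvature.* All sectional curvatures of $\mathrm{Cor}_n$ lie in $[-1/2,1]$.

(B) *Logarithms.* The injectivity radius is at least $r_0$ at every point. In particular, any critical point with $2\sqrt{f(z)}<r_0$ is the unique global minimizer of $f$.

(C) *Means.* A probability measure supported in a ball of radius less than $\pi/2$ has a unique Fréchet mean.

Part (B) gives a certificate of global optimality that can be checked after any local method has been run. The next theorem shows that its radius is nearly optimal.

**Theorem 4.2 (Multiple logarithms).** Let $n\ge3$ and $r>r_1$. There are $C_0,C_1\in\mathrm{Cor}_n$ with $d_{\rm QA}(C_0,C_1)<r$ that are joined by at least two shortest geodesics. The uniform measure on $\{C_0,C_1\}$ has at least two Fréchet means. Consequently,
$$
\boxed{2\sqrt2\,\theta\le\operatorname{inj}(\mathrm{Cor}_n)\le2\sqrt2\operatorname{arccosh}2\qquad(n\ge3).}
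$$
Without the distance restriction, some pairs have at least $2^{\lfloor n/3\rfloor}$ shortest geodesics.

The condition $n\ge3$ is necessary, because $\mathrm{Cor}_1$ is a point and $\mathrm{Cor}_2$ is isometric to a line.

**Example 4.3 (An integer counterexample).** Let
$$
P=\begin{pmatrix}161&72&144\\72&33&64\\144&64&129\end{pmatrix},\qquad
Q=\begin{pmatrix}161&144&72\\144&129&64\\72&64&33\end{pmatrix},\qquad J=\operatorname{diag}(-1,1,1).
$$
Both $P$ and $Q$ are positive definite with determinant one, and $PJP=QJQ=J$. The isometry $\Sigma\mapsto J\Sigma^{-1}J$ therefore fixes $P$ and sends $DQD$ to $D^{-1}QD^{-1}$. A unique minimizer of (1) would have to be $D=I$.

Now take $D=\operatorname{diag}(1,\tfrac12,2)$, for which $DQD=P+\operatorname{diag}(0,-\tfrac34,3)$. Since $Q-P$ and $DQD-P$ are singular, both $P^{-1}Q$ and $P^{-1}DQD$ have spectra of the form $\{\mu,1,1/\mu\}$. Their traces are $1155$ and $365.25$. Thus $D$ is strictly better than $I$, and the minimizer is not unique.

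## 5 Computation at Short Range

To find a starting point, we use the surrogate
$$
\Psi(D)=\|ADB\|_*-\log|\det(ADB)|-n,
$$
where $\|\cdot\|_*$ is the nuclear norm. It is convex in the positive diagonal entries of $D$.

**Theorem 5.1 (Polynomial-time computation).**

(A) *Dimension-free descent.* If $2\sqrt{f(z_0)}\le3$, then the iteration
$$
z_{j+1}=z_j-\tfrac1{23}\Gamma^{-1}\nabla f(z_j)
$$
converges to the unique minimizer, and
$$
f(z_j)-\min f\le\big(1-\tfrac1{1173}\big)^j\big(f(z_0)-\min f\big).
$$

(B) *Convex initialization.* If $d_{\rm QA}(P,Q)\le2$, every $D_z$ with $\Psi(D_z)\le\min\Psi+10^{-3}$ satisfies $2\sqrt{f(z)}<3$.

Hence, under the promise $d_{\rm QA}\le2$, the distance can be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

## 6 Computational Hardness

Both hardness results come from one simulation statement.

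**Proposition 6.1 (Simulation of nilpotent algebras).** Let $A,B$ be rational $k\times k$ matrices with $\det(AB)=1$. Let $N_1,\ldots,N_q$ be commuting rational $k\times k$ matrices whose span $\mathcal N$ is closed under multiplication and whose triple products all vanish. Put
$$
\lambda=\min_{N\in\mathcal N}\Lambda\big(A(I+N)B\big).
$$
From these data and a rational $\delta\in(0,1)$, one can construct in polynomial time rational correlation matrices $C_0,C_1$ with
$$
|d_{\rm QA}(C_0,C_1)-2\lambda|\le\delta .
$$

**Theorem 6.2 (Hardness of the distance).**

(A) *No constant-factor approximation.* For every fixed $c>1$, approximating $d_{\rm QA}$ within a factor $c$ is NP-hard.

(B) *Hardness at bounded distance.* For every fixed $\gamma>0$, computing $d_{\rm QA}$ on $\mathrm{Cor}_n$ to additive error $n^{-\gamma}$ is NP-hard, even under the promise $d_{\rm QA}\le7$.

**Corollary 6.3 (Hardness of the mean).** Fix $\gamma>0$. Given two correlation matrices at distance at most $7$, it is NP-hard under Turing reductions to find a point within $d_{\rm QA}$-distance $n^{-\gamma}$ of a Fréchet mean of the pair.

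## 7 Discussion

**Consequences for learning.** On clustered data, quotient-affine logarithms and means are well defined, with a guarantee that does not weaken in high dimension or near singular matrices. On dispersed data, tangent-space features can depend on which minimizer a solver returns. No polynomial-time solver always finds a minimizer unless $\mathrm P=\mathrm{NP}$.

**Remaining gaps.** We do not determine the exact injectivity radius inside $[r_0,r_1]$. We also leave open the complexity for promised radii strictly between $2$ and $7$. The hard instances are ill-conditioned, and the results do not address typical inputs or inputs of bounded condition number.

## 8 Reproducibility and Ethics Statements

**Reproducibility.** No result depends on experiments or computer search. The decimal constants are evaluations of the displayed scalar expressions.

**Ethics and broader impact.** This work uses no data. Its worst-case hardness results do not by themselves invalidate any empirical study based on this metric.

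## Appendix A. Proofs for the Scaling Problem

The cone $\mathbb S^n_{++}$ is a Hadamard manifold. The diagonal action is free, proper and isometric, so the projection $\pi$ onto $\mathrm{Cor}_n$ is a Riemannian submersion with complete base. A geodesic that is horizontal at one point stays horizontal and projects to a geodesic of the same length. Every geodesic of the base has a unique horizontal lift through a given point over its start (O'Neill, 1967).

**Proof of Proposition 3.1.** Put $Q_z=D_zQD_z$. The vertical spaces are spanned by the Killing fields
$$
\xi_v(\Sigma)=\operatorname{diag}(v)\Sigma+\Sigma\operatorname{diag}(v).
$$
Along a geodesic, the inner product of the velocity with a Killing field is constant. The first variation formula therefore gives
$$
\nabla f(z)\cdot w=\tfrac12\langle\log_PQ_z,\xi_w(P)\rangle_P.\tag{8}
$$
Thus $z$ is critical exactly when the unique ambient geodesic from $P$ to $Q_z$ is horizontal. Since $z\mapsto Q_z$ is a bijection onto the orbit, this proves the correspondence and the length formula.

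The exponential map of the base is $\pi\circ\exp_P$ restricted to horizontal vectors. If the endpoints are conjugate, then the differential of $\exp_P$ at $\log_PQ_z$ sends some nonzero horizontal $H$ to a vertical vector $\xi_v(Q_z)$. Here $v\ne0$, because $\exp_P$ is a diffeomorphism. Differentiating (8) in direction $v$ gives
$$
\nabla^2f(z)[v,w]=\tfrac12\langle H,\xi_w(P)\rangle_P=0
$$
for every $w$. ∎

**Proof of Theorem 3.2.** (A) The first two Taylor coefficients in $s$ are a linear and a quadratic form in $W$. Both are invariant under transposition of $W$ and under conjugation by diagonal sign matrices. Hence the linear form depends only on the diagonal of $W$. The quadratic form is a form in that diagonal plus $\sum_{i<j}(\alpha_{ij}S_{ij}^2+\beta_{ij}K_{ij}^2)$.

For diagonal $W$, the left side of (5) is $\|2X+sW\|_F^2$, as required. For $W=e_ie_j^\top\pm e_je_i^\top$, only one $2\times2$ block varies. Its log singular values are $x_i+x_j\pm\phi(s)$. With $t=t_{ij}$, computing its Frobenius norm gives, in the two cases,
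$$
\cosh2\phi=\cosh2t+(\cosh2t+1)\sinh^2s,\qquad
\cosh2\phi=\cosh2t-(\cosh2t-1)\sin^2s .
$$
The coefficients of $s^2$ in $2\phi^2$ are $2t\coth t$ and $-2t\tanh t$. These are $\alpha_{ij}$ and $\beta_{ij}$, which proves (5).

(B) Write a singular value decomposition $M=Ue^{2X}V^\top$, and put
$$
W_0=B^{-1}\operatorname{diag}(v)B,\qquad W=e^XV^\top W_0Ve^{-X}.
$$
Then $f(z+sv)=\Lambda(Me^{sW_0})^2=\Lambda(e^Xe^{sW}e^X)^2$. Since $\log(M^\top M)=4VXV^\top$, the linear term of (5) is (6).

(C) The matrix $W=S+K$ is similar to $\operatorname{diag}(v)$, so
$$
\|S\|_F^2-\|K\|_F^2=\operatorname{tr}W^2=\|v\|^2\ge0.\tag{9}
$$
Also $|t_{ij}|\le\sqrt2\|X\|_F=\sqrt{f(z)/2}=t$. From (4) and (9),
$$
\tfrac12(1-t\tanh t)\|W\|_F^2\le\|S\|_F^2-t\tanh t\,\|K\|_F^2\le\mathcal H_X(W)\le t\coth t\,\|W\|_F^2 .
$$
Conjugation by $e^X$ changes each entry by a factor in $[e^{-t},e^t]$. Moreover, $\|W_0\|_F^2=v^\top\Gamma v$, which also shows $\Gamma\succ0$. Since $v^\top\nabla^2f(z)v=2\mathcal H_X(W)$, we obtain (7). ∎

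## Appendix B. Proofs for Uniqueness and Its Failure

**Lemma B.1 (No short geodesic loops).** If $P=Q$, then $f$ has no critical point with $0<f(z)\le12$.

**Proof.** Take $A=B^{-1}$, and suppose that $z$ is such a point. Write $M=B^{-1}D_zB=Oe^U$, with $O$ orthogonal and $U$ symmetric. Work in an orthonormal basis in which $U=\operatorname{diag}(u_i)$. Then $0<\sum u_i^2\le12$.

The matrix $M-M^{-1}$ has the form $B^{-1}\operatorname{diag}(v)B$. Criticality and (6) give the first relation below, and positivity of $D_z$ gives the second:
$$
\sum_iO_{ii}\,u_i\sinh u_i=0,\qquad
\sum_iO_{ii}\cosh u_i=\tfrac12\operatorname{tr}(D_z+D_z^{-1})\ge n.
$$
Let $\mu=\max_iu_i\tanh u_i<4$, attained at $i=1$. Since $1-O_{ii}\ge0$,
$$
\sum_iu_i\sinh u_i=\sum_i(1-O_{ii})u_i\sinh u_i\le\mu\sum_i(1-O_{ii})\cosh u_i\le\mu\sum_i(\cosh u_i-1).
$$
In other words, $\sum_i\chi(u_i)\le0$, where
$$
\chi(u)=u\sinh u-\mu(\cosh u-1)=\sum_{j\ge1}\frac{2j-\mu}{(2j)!}u^{2j}.
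$$

If $\mu\le2$, then $\chi(u)>0$ for $u\ne0$, a contradiction. Otherwise write $\mu=2+b$ with $0<b<2$. We have $\chi(u_1)=\mu$, $u_1^2\ge\mu^2$ and $\chi(u)\ge-bu^2/2$. Therefore
$$
\sum_i\chi(u_i)\ge\mu-\tfrac b2(12-\mu^2)\ge\mu-\tfrac b2(8-4b)\ge\mu-2>0,
$$
again a contradiction. ∎

**Proof of Theorem 4.1.** (A) Move $Q=BB^\top$ to $I$ by congruence. The Killing fields become $\xi(\Sigma)=W\Sigma+\Sigma W^\top$, with $W=B^{-1}\operatorname{diag}(v)B=S+K$. Thus $\xi(I)=2S$, and $\|K\|_F\le\|S\|_F$ as in (9). The Levi-Civita connection at $I$ gives
$$
\nabla_H\xi=WH+HW^\top-\tfrac12\big(H\xi(I)+\xi(I)H\big)=KH-HK .
$$

Let $H_1,H_2$ be orthonormal horizontal vectors, and put $Z=H_1H_2-H_2H_1$. Extend them to horizontal fields, and let $Y$ be the vertical part of their Lie bracket. Since both fields are orthogonal to $\xi$,
$$
\langle Y,2S\rangle=\langle H_1,\nabla_{H_2}\xi\rangle-\langle H_2,\nabla_{H_1}\xi\rangle=-2\operatorname{tr}(KZ).
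$$
Choosing $v$ so that $S=Y$ yields $\|Y\|_F\le\|Z\|_F$.

The ambient sectional curvature is $-\frac14\|Z\|_F^2$. O'Neill's formula adds $\frac34\|Y\|_F^2$, so the curvature of the base lies between $-\frac14\|Z\|_F^2$ and $\frac12\|Z\|_F^2$. In an eigenbasis of $H_1$, with eigenvalues $h_i$,
$$
\|Z\|_F^2=\sum_{i,j}(h_i-h_j)^2(H_2)_{ij}^2\le2 .
$$

(B) Klingenberg's lemma states the following (do Carmo, 1992, Chapter 13, Proposition 2.12). If a nearest cut point to $p$ in a complete manifold is at distance $\rho$, then either it is conjugate to $p$ along a shortest geodesic, or there is a geodesic loop at $p$ of length $2\rho$.

Suppose $\rho<r_0$. In the first case, the associated critical point has $\sqrt{f/2}=\rho/(2\sqrt2)<\theta$. Its Hessian is positive definite by (7), contradicting Proposition 3.1. In the second case, the loop gives a critical point for $P=Q$ with $0<f=\rho^2<8\theta^2<12$, contradicting Lemma B.1. Hence the injectivity radius is at least $r_0$. Any shorter geodesic is uniquely minimizing, which gives the claim about critical points.

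(C) Afsari (2011, Theorem 2.1) proves uniqueness of the mean in a complete manifold of curvature at most $\Delta>0$, provided the support lies in a ball of radius less than $\frac12\min\{\operatorname{inj},\pi/\sqrt\Delta\}$. Apply this with $\Delta=1$ and $\operatorname{inj}\ge r_0>\pi$. ∎

**Proof of Theorem 4.2.** First let $n=3$. Choose $t>0$ with $\cosh2t>2$ and $4\sqrt2\,t<r$. Then
$$
\tanh t\,\tanh2t=1-1/\cosh2t>\tfrac12 ,
$$
so there is $c$ with $c^2<2$ and $c^2\tanh2t>\coth t$. Set
$$
X=\operatorname{diag}(t,0,-t),\qquad
W=\begin{pmatrix}0&1&c\\1&0&1\\-c&1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix}.
$$
The eigenvalues of $W$ are $0$ and $\pm\sqrt{2-c^2}$. Let $G$ be a real eigenvector matrix, and take $A=e^XG$ and $B=G^{-1}e^X$. Then
$$
f(z)=\Lambda(e^Xe^Ze^X)^2,\qquad Z=G\operatorname{diag}(z)G^{-1}.
$$
Since the eigenvalues of $W$ are distinct, $Z$ ranges over the polynomials in $W$.

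We have $JW^\top J=W$ and $JXJ=-X$. Hence
$$
J(e^Xe^Ze^X)^{-\top}J=e^Xe^{-Z}e^X ,
$$
and $f$ is even. On the other hand,
$$
\mathcal H_X(W)=4t(\coth t-c^2\tanh2t)<0,
$$
so $0$ is not a minimizer. Minimizers therefore occur in distinct pairs $\pm z$, and the distance is less than $2\sqrt{f(0)}=4\sqrt2\,t<r$.

For block diagonal pairs, $f$ is the sum of the block objectives in disjoint variables. Appending identity blocks handles $n>3$. Taking $\lfloor n/3\rfloor$ copies gives the exponential count.

Finally, the triangle inequality shows that every midpoint of a shortest geodesic minimizes $d_{\rm QA}(\cdot,C_0)^2+d_{\rm QA}(\cdot,C_1)^2$. Distinct shortest geodesics have distinct midpoints, since otherwise their halves would form a shortest curve with a corner. ∎

## Appendix C. Proof of the Algorithmic Theorem

We use the following bounds here and in Appendix D:
$$
\Lambda(MM')\le\Lambda(M)+\Lambda(M'),\qquad \|M^{\pm1}\|_{\rm op}\le e^{\Lambda(M)},
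$$
$$
\Lambda(M+E)\le\Lambda(M)+2e^{\Lambda(M)}\|E\|_F\quad\text{if }e^{\Lambda(M)}\|E\|_F\le\tfrac12.\tag{10}
$$
The first is the triangle inequality for $d_{\rm AI}$, and the second is immediate. For (10), write $M+E=M(I+E')$. Then use $\sum_i(\sigma_i(I+E')-1)^2\le\|E'\|_F^2$ and $|\log\sigma|\le2|\sigma-1|$ for $\sigma\ge\frac12$.

**Proof of Theorem 5.1.** (A) On the compact set $\Omega=\{f\le9/4\}$, we have $t\le3/(2\sqrt2)$ in (7). Evaluating its constants gives
$$
\tfrac1{51}\Gamma\preceq\nabla^2f\preceq23\,\Gamma .
$$
By Theorem 4.1(B), the only critical point in $\Omega$ is the global minimizer.

Put $g=\nabla f^\top\Gamma^{-1}\nabla f$. The flow $\dot z=-\Gamma^{-1}\nabla f$ stays in $\Omega$ and satisfies $\dot f=-g$ and $\dot g\le-\frac2{51}g$. It therefore converges to the minimizer. Integrating along it gives
$$
f(z)-\min f\le\tfrac{51}2\,g(z)\qquad(z\in\Omega).\tag{11}
$$

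Now consider the segment $z-s\Gamma^{-1}\nabla f(z)$ for $0\le s\le1/23$. While it stays in $\Omega$, Taylor's theorem bounds its value by $f(z)-s(1-23s/2)g(z)$. Thus it cannot leave $\Omega$, and a full step decreases $f$ by at least $g(z)/46$. Together with (11), this gives the stated rate. Compactness and uniqueness give convergence of the iterates.

(B) Let $\psi(u)=e^u-1-u$. Then $\Psi(D)=\sum_i\psi(\log\sigma_i(ADB))$. The ratio $\psi(u)/u^2=\int_0^1(1-s)e^{su}\,ds$ is increasing, so
$$
\psi\big(-\sqrt{f(z)}\big)\le\Psi(D_z)\le\psi\big(\sqrt{f(z)}\big).
$$
If $d_{\rm QA}\le2$, then $\min\Psi\le\psi(1)=e-2$. Since $e-2+10^{-3}<0.72<\psi(-3/2)$, an approximate minimizer has $\sqrt f<3/2$, with a constant margin.

It remains to bound the bit complexity. The minimizer of $\Psi$ and all iterates satisfy $\|(ADB)^{\pm1}\|_{\rm op}\le e^{3/2}$. Their diagonal entries therefore lie in a positive box with endpoints of polynomial bit length. The ellipsoid method minimizes $\Psi$ on this box to the required accuracy in polynomial time (Grötschel et al., 1988).

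Then $O(\log(1/\varepsilon))$ descent steps suffice. By (10), an error of small $\Gamma$-norm $\zeta$ in a step increases $f$ by $O(\zeta)$. The contraction keeps the accumulated error $O(\zeta)$, and the initial margin keeps the iterates in $\Omega$. Polynomially many bits per step are thus enough. ∎

## Appendix D. Proofs for Computational Hardness

For $E$ of full column rank, $d_{\rm AI}(E^\top PE,E^\top QE)\le d_{\rm AI}(P,Q)$ (Li, 2026, Theorem 5.2(A)). Applying this to $I$ and $MM^\top$ shows that, for invertible block lower triangular $M$,
$$
\Lambda\begin{pmatrix}M_{11}&0\\M_{21}&M_{22}\end{pmatrix}\ge\Lambda(M_{11}).\tag{12}
$$
For a column vector $y$, a $2\times2$ singular value computation gives
$$
\Lambda\begin{pmatrix}I&y\\0&1\end{pmatrix}^2=h(\|y\|^2),\qquad
h(w)=2\operatorname{arcsinh}^2\frac{\sqrt w}2=\frac w2-\frac{w^2}{24}+O(w^3).\tag{13}
$$

**Proof of Proposition 6.1.** We may assume that the $N_i$ are linearly independent. Fix a polynomially bounded integer $\rho\ge\Lambda(AB)+1$, and put $\zeta=\delta e^{-\rho}/32$. We choose a small $\eta$, then a small $\varepsilon$, and then a large $H$. Each choice depends on norms of previously constructed rational matrices and their inverses. All three parameters can therefore be computed with polynomial bit length.

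*Step 1: truncated polynomials.* Let $\mathcal P$ be the space of polynomials of degree at most two in $q$ variables, with the Euclidean norm on coefficients, and let $p=\dim\mathcal P$. Let $R_0(g)$ be multiplication by $g$ followed by truncation to degree two. Write $g(\mathbf N)=g(N_1,\ldots,N_q)$.

The surjection
$$
\mathcal P\otimes\mathbb R^k\to\mathbb R^k,\qquad u\otimes v\mapsto u(\mathbf N)v,
$$
intertwines $R_0(g)\otimes I_k$ with $g(\mathbf N)$. Its kernel is invariant. On that kernel, $(R_0(g)-g(0)I)\otimes I_k$ raises the order of vanishing at the origin.

Take the basis $1\otimes e_1,\ldots,1\otimes e_k$, followed by a rational basis of the kernel adapted to increasing order of vanishing. In this basis, $R_0(g)\otimes I_k$ equals $g(\mathbf N)\oplus g(0)I$ plus a strictly lower triangular matrix whose first $k$ rows vanish. Conjugate further by $\operatorname{diag}(I_k,\eta,\eta^2,\ldots)$. We obtain a rational matrix $G$ such that
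$$
G(R_0(g)\otimes I_k)G^{-1}=\big(g(\mathbf N)\oplus g(0)I\big)+E(g),\qquad\|E(g)\|_F\le b_0\eta\|g\|.\tag{14}
$$
Here $b_0$ is independent of $\eta$, and the first $k$ rows of $E(g)$ vanish.

*Step 2: diagonalization.* Consider the $p$ nodes $\varepsilon\alpha$, where $\alpha\in\mathbb Z_{\ge0}^q$ and $\sum_i\alpha_i\le2$. Evaluation at these nodes is an invertible map $V$ on $\mathcal P$, because the polynomials $\prod_i\binom{y_i/\varepsilon}{\alpha_i}$ have a unitriangular evaluation matrix. Define
$$
R_\varepsilon(g)=V^{-1}\operatorname{diag}\big(g(\varepsilon\alpha)\big)V,\qquad
L_\varepsilon(g)=(A\oplus I)G(R_\varepsilon(g)\otimes I_k)G^{-1}(B\oplus I),
$$
and define $L_0$ in the same way from $R_0$.

The operator $R_\varepsilon(g)$ multiplies by $g$ and then interpolates. By scaling, the interpolant of a monomial of degree three or four has coefficients $O(\varepsilon)$. Also $R_\varepsilon(g)1=g$. Hence, for some $b$ depending on $\eta$ but not on $\varepsilon\le1$,
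$$
\|L_\varepsilon(g)-L_0(g)\|_F\le b\varepsilon\|g\|,\qquad\|g\|\le b\|L_\varepsilon(g)\|_{\rm op}.\tag{15}
$$

*Step 3: tying repeated entries.* Put
$$
\widehat A=(A\oplus I)G(V^{-1}\otimes I_k),\qquad\widehat B=(V\otimes I_k)G^{-1}(B\oplus I),
$$
$$
F=I_p\otimes\mathbf 1_k^\top,\qquad T=\begin{pmatrix}I&0\\HF&I\end{pmatrix}.
$$
Write a diagonal matrix of order $n=p(k+1)$ as $D=D'\oplus D''$, with $D'=\operatorname{diag}(d_{\alpha j})_{\alpha,\,1\le j\le k}$ and $D''=\operatorname{diag}(d_{\alpha0})_\alpha$. Our instance of (3) is
$$
M(D)=(\widehat A\oplus I)\,TDT^{-1}(\widehat B\oplus I)
=\begin{pmatrix}\widehat AD'\widehat B&0\\H(FD'-D''F)\widehat B&D''\end{pmatrix}.
$$
The possibly nonzero entries of $FD'-D''F$ are the differences $d_{\alpha j}-d_{\alpha0}$.

*Step 4: upper bound.* An optimal $N$ satisfies $\|A(I+N)B\|_{\rm op}\le e^\rho$. Thus $I+N=g(\mathbf N)$ for an affine $g$ with $g(0)=1$, and $\|g\|$ has an a priori bound of polynomial bit length.

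Set $d_{\alpha j}=g(\varepsilon\alpha)$ for $0\le j\le k$. For small $\varepsilon$ these numbers are positive, and $M(D)=L_\varepsilon(g)\oplus D''$. By (14) and (15), we can choose $\eta$ and then $\varepsilon$ so that
$$
\|M(D)-(A(I+N)B\oplus I)\|_F\le2\zeta .
$$
By (10), $\min_D\Lambda(M(D))\le\lambda+\delta/8\le\rho$.

*Step 5: lower bound.* Let $D\succ0$ satisfy $\Lambda(M(D))\le\rho$. Then $\|M(D)\|_{\rm op}\le e^\rho$, so
$$
|d_{\alpha j}-d_{\alpha0}|\le e^\rho\|\widehat B^{-1}\|_{\rm op}/H.
$$
Let $g\in\mathcal P$ interpolate the values $d_{\alpha0}$. In particular $g(0)>0$. For $H$ large enough, uniformly in $D$,
$$
\|\widehat AD'\widehat B-L_\varepsilon(g)\|_F\le\zeta .
$$
By (15), $\|g\|\le b(e^\rho+1)$. This bound is independent of $\varepsilon$ and $H$, so we may also require $\varepsilon b^2(e^\rho+1)\le\zeta$ when choosing $\varepsilon$. It follows that $\|\widehat AD'\widehat B-L_0(g)\|_F\le2\zeta$.

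By (14), $L_0(g)$ is block lower triangular. Its leading block is $g(0)A(I+N)B$ for some $N\in\mathcal N$. Since $A(I+N)B$ has determinant one, multiplication by $g(0)$ adds $k\log^2g(0)$ to its $\Lambda^2$. Using (12), (10) and (12) in turn,
$$
\lambda\le\Lambda(L_0(g))\le\Lambda(\widehat AD'\widehat B)+\delta/8\le\Lambda(M(D))+\delta/8 .
$$

The rational pair $P,Q$ associated with $M(D)$ thus satisfies $|d_{\rm QA}(P,Q)-2\lambda|\le\delta/4$. Normalize both matrices to unit diagonal and round the off-diagonal entries symmetrically. The least eigenvalues are at least $2^{-\mathrm{poly}}$, so polynomially many bits preserve positive definiteness and change the distance by at most $\delta/2$. ∎

**Proof of Theorem 6.2(A).** For an inconsistent rational system $Ex=b$, let $\mathrm{OPT}$ be the least number of violated equations. Approximating $\mathrm{OPT}$ within any constant factor is NP-hard (Arora et al., 1997).

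By Cramer's rule, we can compute a polynomially bounded $\beta\ge1$ with two properties:

- Some optimal $x$ has all residuals at most $e^\beta$ in absolute value.
- Every inconsistent subsystem has a certificate $w$, supported on that subsystem, with $w^\top E=0$, $w^\top b=1$ and $\|w\|_1\le e^\beta$.

For any real $x$, the equations with absolute residual below $e^{-\beta}$ form a consistent subsystem. Otherwise a certificate would give $1=|w^\top(Ex-b)|<1$. So at least $\mathrm{OPT}$ absolute residuals are at least $e^{-\beta}$.

Choose an integer $T$ of polynomial bit length with $\log T\ge3\beta+1$. Apply Proposition 6.1 with $\delta=1/2$, $B=I$ and
$$
A=\bigoplus_j\begin{pmatrix}1&-Tb_j\\0&1\end{pmatrix},\qquad
\mathcal N=\Big\{\bigoplus_j\begin{pmatrix}0&T(Ex)_j\\0&0\end{pmatrix}:x\text{ real}\Big\}.
$$
By (13), $\lambda^2=\min_x\sum_jh\big(T^2(Ex-b)_j^2\big)$. Since $\log y\le\operatorname{arcsinh}(y/2)\le\log(1+y)$ for $y>0$,
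$$
\sqrt{2\,\mathrm{OPT}}\,(\log T-\beta)\le\lambda\le\sqrt{2\,\mathrm{OPT}}\,(\log T+\beta+1).
$$
The two bounds differ by a factor of at most two. A constant-factor approximation of $d_{\rm QA}$ would therefore give one of $\mathrm{OPT}$. ∎

Part (B) needs an objective of bounded value whose minimizers form spheres. In $\mathbb R^4\oplus\mathbb R^m$, let
$$
u=(1,1,1,1)\oplus0,\qquad v=(-1,1,1,-1)\oplus0,\qquad A_0=\operatorname{diag}(\tfrac{10}3,1,1,\tfrac3{10})\oplus I_m .
$$
For $a$ in the summand $\mathbb R^m$ and $c\in\mathbb R$, put
$$
W(a,c)=au^\top+va^\top+c\,vu^\top .
$$
Since $u\perp v$,
$$
W(a,c)W(a',c')=W(0,\langle a,a'\rangle).\tag{16}
$$
By rotational symmetry, $\Lambda\big(A_0(I+W(a,c))A_0\big)^2=\Phi_0(\|a\|,c)$ for a smooth function $\Phi_0$. This function has compact sublevel sets and does not depend on $m$.

**Lemma D.1 (Spheres of minimizers).** Every global minimizer $(s,c)$ of $\Phi_0$ on $[0,\infty)\times\mathbb R$ has $s>0$.

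**Proof.** Let $X=\log A_0$ and $t=\log(10/3)$. For a unit vector $a$, we have $\operatorname{tr}(XW(a,0))=0$ and
$$
\mathcal H_X(W(a,0))=4(1-t\tanh t)<0,
$$
because $\tanh t=91/109$ and $t>1.2>109/91$. Since $e^{sW(a,0)}=I+W(sa,s^2/2)$, equation (5) gives $\min\Phi_0<\Phi_0(0,0)$. It remains to show that $\Phi_0(0,c)\ge\Phi_0(0,0)$ for every $c$.

Let $M$ be the restriction of $A_0(I+cvu^\top)A_0$ to $\mathbb R^4$. Both $M$ and $M^\top$ fix $e_2-e_3$. The other three squared singular values $\mu_i$ have product one. Put $\kappa=(10/3)^2+(3/10)^2$ and $w=c(\kappa+2)$. Computing $\|M\|_F^2$ and $\|M^{-1}\|_F^2$ gives
$$
\sum_i\mu_i^{\pm1}=\kappa^2-1\mp2w(\kappa-2)+w^2 .
$$
For $y>0$, set $p_0=(1+y)\big((1-y)^2+\kappa^2y\big)$. Then
$$
\prod_i(1+\mu_iy)(1+y/\mu_i)=\big(p_0+w^2y(1+y)\big)^2-4w^2(\kappa-2)^2y^2(1-y)^2.\tag{17}
$$
By the Cauchy–Schwarz inequality and $\kappa=11.201\ldots$,
$$
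\begin{aligned}
(1+y)p_0&=\big(4y+(1-y)^2\big)\big((1-y)^2+\kappa^2y\big)\\
&\ge(\kappa+2)^2y(1-y)^2\ge2(\kappa-2)^2y(1-y)^2 .
\end{aligned}
$$
Thus (17) is at least $p_0^2$, its value at $c=0$.

Finally, differentiation in $\log\mu$ verifies the identity
$$
\log^2\mu=\int_0^\infty\log\frac{(1+\mu y)(1+y/\mu)}{(1+y)^2}\,\frac{dy}y .
$$
Summing over $i$ shows that $\Phi_0(0,c)=\frac14\sum_i\log^2\mu_i$ is minimized at $c=0$. ∎

**Proof of Theorem 6.2(B).** Take a graph on $m$ vertices, with edge set $\mathcal E$ and clique number $\omega$. Computing $\omega$ is NP-hard, and we may assume that $m$ exceeds any fixed constant. The Motzkin–Straus theorem states that
$$
\max_{\|a\|=s}\sum_{\{i,j\}\in\mathcal E}a_i^2a_j^2=\tfrac12\big(1-\tfrac1\omega\big)s^4.\tag{18}
$$

For each edge $\{i,j\}$ and each sign, let $y_{ij}^\pm(a)$ be the vector with entries $a_i\pm a_j$ and $a_l$ for $l\ne i,j$. Its squared norm is $\|a\|^2\pm2a_ia_j$. Put $\varepsilon=m^{-3}$ and
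$$
\mathcal N=\Big\{W(a,c)\oplus\bigoplus_{\{i,j\}\in\mathcal E,\ \pm}\begin{pmatrix}0&\varepsilon y^\pm_{ij}(a)\\0&0\end{pmatrix}:a\in\mathbb R^m,\ c\in\mathbb R\Big\}.
$$
By (16), this is a commutative algebra whose triple products vanish. Apply Proposition 6.1 with $A=B=A_0\oplus I$ and $\delta=m^{-15}$. By (13),
$$
\lambda^2=\min_{a,c}\Big[\Phi_0(\|a\|,c)+\sum_{\{i,j\}\in\mathcal E,\ \pm}h\big(\varepsilon^2(\|a\|^2\pm2a_ia_j)\big)\Big].
$$
Evaluation at $(0,0)$ gives $2\lambda\le4\sqrt2\log(10/3)<6.82$. The constructed pair therefore has distance at most $7$.

Fix a rational box $\mathcal B=[0,R]\times[-R,R]$ containing every $(s,c)$ with $s\ge0$ and $\Phi_0(s,c)\le\Phi_0(0,0)$. It is independent of the graph. Since $h\ge0$, every minimizer above has $(\|a\|,c)\in\mathcal B$. On this box, with $s=\|a\|$, each edge contributes
$$
\varepsilon^2s^2-\tfrac1{12}\varepsilon^4s^4-\tfrac13\varepsilon^4a_i^2a_j^2+O(\varepsilon^6).
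$$
By (18), $\lambda^2=V_\omega+O(m^{-16})$, where
$$
V_j=\min_{(s,c)\in\mathcal B}\Big[\Phi_0(s,c)+|\mathcal E|\big(\varepsilon^2s^2-\tfrac1{12}\varepsilon^4s^4\big)-\tfrac16\varepsilon^4\big(1-\tfrac1j\big)s^4\Big].
$$

The terms added to $\Phi_0$ are uniformly $O(m^{-4})$. By Lemma D.1 and compactness, there is an absolute constant $s_0>0$ such that, for large $m$, all these minima are attained at $s\ge s_0$. Hence
$$
V_j-V_{j+1}\ge\frac{\varepsilon^4s_0^4}{6j(j+1)}\ge\frac{s_0^4}6\,m^{-14}\qquad(1\le j<m).
$$
Each $V_j$ is the minimum of a uniformly Lipschitz function on a fixed planar box. A grid search computes it to error $O(m^{-15})$ in polynomial time. An estimate of $d_{\rm QA}$ with error $m^{-15}$ therefore determines $\omega$.

Finally, append identity blocks until $n\ge m^{15/\gamma}$. This preserves the distance and ensures $n^{-\gamma}\le m^{-15}$. ∎

**Proof of Corollary 6.3.** Let $d=d_{\rm QA}(C_0,C_1)\le7$ and $\varepsilon=n^{-\gamma}$. Every Fréchet mean of two points is at half their distance from each of them. Compute an approximate mean $C'$ of $C_0,C_1$, and then an approximate mean $C''$ of $C_0,C'$. By the triangle inequality,
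$$
|d_{\rm QA}(C_0,C'')-d/4|\le\tfrac32\varepsilon .
$$
For large $n$, we have $d_{\rm QA}(C_0,C'')\le2$, so Theorem 5.1 computes this distance to error $\varepsilon/4$. This determines $d$ to error $7\varepsilon\le n^{-\gamma/2}$, which is NP-hard by Theorem 6.2(B). ∎
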